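# A short consistency proof for Devroye's recursive estimate of the mode

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Mode, kernel estimate, recursive estimation, random search, weak and strong consistency.

*AMS subject classifications:* Primary 62G05; secondary 60F15.

## ABSTRACT

Devroye (1979) gave conditions on the kernel and the tuning sequences under which a Lipschitz density on $\mathbb R^d$, evaluated at his recursive mode estimate, tends to its maximum in probability or almost surely. We derive both assertions, under his conditions, from one union bound over the most recent stages. The same bound yields the almost sure part of his theorem on general candidate points. We show that the weak part of that second theorem fails as printed, and prove a corrected version.

## 1. INTRODUCTION

The problem considered here is to locate the highest peak of a density $f$ on $\mathbb R^d$ from independent observations $X_1,X_2,\ldots$ that cannot be stored. Parzen (1962) maximizes a kernel estimate built from the whole sample; Arias-Castro, Qiao and Zheng (2021) review later work. The stochastic approximation method of Fritz (1973) needs little memory, but it seeks local maxima. Devroye (1979) lets the current estimate compete against one new candidate on each fresh block of data, and shows that the height of the winner tends to $\max_x f(x)$, however many peaks $f$ has.

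We know of no proof of the whole of this theorem other than Devroye's. He decomposes the event of failure at stage $n$ to obtain a recursive inequality for its probability. He bounds the coefficients by the inequality of Bennett (1962), and solves the recursion with a lemma on number sequences, due in part to Braverman and Rozonoer (1969). A further inequality leads from weak to strong convergence.

The closest later work concerns threshold random search with noisy measurements (Zhou and Jiang 2026; Zhou and Spall 2026). In the argument of Zhou and Spall, the first Borel–Cantelli lemma makes the objective eventually monotone, and the second supplies infinitely many nearly optimal candidates. This can be adapted to the strong half of Devroye's theorem. It does not give the weak half, whose hypotheses do not provide summable error probabilities.

Our proof treats the two halves at once by ignoring everything before stage $n-r$, where $r$ is fixed. The estimate at stage $n$ can be poor only if the last $r$ candidates were all poor or one of the last $r$ comparisons was inaccurate. A union bound gives weak convergence, and extending its sum to infinity gives strong convergence. No recursive inequality for probabilities, lemma on sequences or Borel–Cantelli lemma is needed. The one exponential bound that we use is proved directly.

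The ingredients are known. That an accurate comparison cannot worsen the estimate is used by Devroye (1979, inequality (20)), by Audet *et al.* (2019, Proposition 1) and by Zhou and Spall. The bound for $r$ poor candidates is classical in random search (Brooks 1958; Solis and Wets 1981), and the exponential bound follows the method of Bernstein and of Chernoff (1952). The simplification comes from applying them to a moving window of stages.

## 2. THE RECURSIVE ESTIMATE

Fix a density $K$ on $\mathbb R^d$, integer block lengths $t_k\ge1$, bandwidths $h_k>0$ and thresholds $\varepsilon_k>0$. Put $s_0=0$ and $s_k=t_1+\cdots+t_k$. The kernel estimate from the $k$th block is

$$f_k(x)=\frac1{t_kh_k^d}\sum_{i=s_{k-1}+1}^{s_k}K\left(\frac{x-X_i}{h_k}\right).\tag{1}$$

The candidates are $W_k=X_{s_k+1}$, $k\ge0$. Starting from $Z_0=X_1$, stage $k$ produces

$$Z_k=\begin{cases}W_{k-1}&\text{if } f_k(W_{k-1})>f_k(Z_{k-1})+\varepsilon_k,\\ Z_{k-1}&\text{otherwise.}\end{cases}\tag{2}$$

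We write $u_k=t_kh_k^d\varepsilon_k^2$ and $M=\max_xf(x)$. The maximum exists for every uniformly continuous density, because such a density vanishes at infinity.

THEOREM 1 (Devroye 1979). *Suppose that*

$$|f(x)-f(y)|\le C\|x-y\|\ \text{ for all }x,y,\qquad M_K=\sup_yK(y)<\infty,\qquad \mu=\int\|y\|K(y)\,dy<\infty,\tag{3}$$

*and that*

$$\varepsilon_n\to0,\qquad h_n/\varepsilon_n\to0.\tag{4}$$

*If $u_n\to\infty$, then $f(Z_n)\to M$ in probability. The convergence is almost sure if*

$$\sum_{n=1}^\infty e^{-au_n}<\infty\quad\text{for all }a>0.\tag{5}$$

*Remarks.* (1) The proof also covers Devroye's variant with a fixed number $L\le t_k$ of candidates. There, the first $L$ observations of the block are ranked by $f_k$ and the best one is used in (2).

(2) Convergence in probability holds under weaker conditions. It is enough that $f$ be uniformly continuous, $K$ be bounded, $h_n\to0$, $t_nh_n^d\to\infty$ and $0\le\varepsilon_n\to0$. In particular, the thresholds may be zero.

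## 3. GENERAL CANDIDATE POINTS

Devroye also mixes sample points with trial points $T_k$ chosen by the statistician. Let $I_0,I_1,\ldots$ be zero-one variables, independent of each other and of the data, with $P\{I_k=1\}=\alpha_k$. In (2), use

$$W_k=\begin{cases}X_{s_k+1}&\text{if }I_k=1,\\T_k&\text{if }I_k=0.\end{cases}\tag{6}$$

The trial points may not anticipate the data: we assume that $(X_1,\ldots,X_{s_k+1},I_0,\ldots,I_k,T_0,\ldots,T_k)$ is independent of $(X_{s_k+2},X_{s_k+3},\ldots)$ for every $k$.

THEOREM 2. *Use the candidates* (6), *and assume* (3), (4) *and $\sum\alpha_n=\infty$. If*

$$au_n+\log\alpha_n\to\infty\quad\text{for all }a>0,\tag{7}$$

*then $f(Z_n)\to M$ in probability. If* (5) *holds in place of* (7), *then $f(Z_n)\to M$ almost surely.*

The almost sure assertion is that of Devroye's Theorem 2. For convergence in probability, his condition (15) reads

$$u_n+\log\alpha_n\to\infty.\tag{8}$$

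His proof, like ours, needs a factor depending on $f$ and $K$ in front of $u_n$. That factor cannot be omitted.

PROPERTY 1. *There is a scheme* (6) *on the real line that satisfies* (3), (4), (8) *and $\sum\alpha_n=\infty$, for which $f(Z_n)$ does not tend to $M$ in probability.*

## 4. PROOFS

Theorem 1 requires only Lemma 1 and the proof that follows it. Let $\Delta_k$ be the larger of the errors $|f_k(x)-f(x)|$ at $x=Z_{k-1}$ and $x=W_{k-1}$. Call stage $k$ *accurate* if $\Delta_k\le\varepsilon_k/2$, and let $\theta_k$ be the probability that it is not.

LEMMA 1. *Under* (3) *and* (4), *$\theta_k\le4\exp\{1-u_k/(64M_KM)\}$ for all large $k$.*

*Proof.* Drop the index from $t_k,h_k,\varepsilon_k$. Condition on $Z_{k-1}$, $W_{k-1}$ and the first observation of block $k$, and let $x$ be $Z_{k-1}$ or $W_{k-1}$. The terms $Y_1,\ldots,Y_t$ of the sum in (1) lie in $[0,M_K]$. The first is now a constant. The others are independent with mean $h^d\int K(y)f(x-hy)\,dy$, so

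$$|EY_i-h^df(x)|\le C\mu h^{d+1},\qquad EY_i^2\le M_KMh^d\qquad(i\ge2).\tag{9}$$

Put $\lambda=\varepsilon/(8M_KM)$. By (4), for large $k$ we have $C\mu h\le\varepsilon/4$ and $\lambda(M_K+Mh^d)\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $Ee^{\pm\lambda Y_i}\le\exp(\pm\lambda EY_i+\lambda^2EY_i^2)$, and (9) gives

$$Ee^{\pm\lambda(Y_i-h^df(x))}\le e^{\lambda h^d(\varepsilon/4+\varepsilon/8)}\qquad(i\ge2).$$

For $i=1$ the left side is at most $e$. Multiplying these bounds and applying Markov's inequality,

$$P\{\pm(f_k(x)-f(x))>\varepsilon/2\}\le\exp\{1+(\tfrac38-\tfrac12)\lambda th^d\varepsilon\}=\exp\{1-u_k/(64M_KM)\}.$$

Sum over the two signs and the two points, and remove the conditioning. Q.E.D.

*Proof of Theorem 1.* At an accurate stage, the gain $f(W_{k-1})-f(Z_{k-1})$ is estimated to within $\varepsilon_k$. It is therefore positive if the candidate is accepted, and at most $2\varepsilon_k$ if the candidate is rejected. In both cases

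$$f(Z_k)\ge\max\{f(Z_{k-1}),\ f(W_{k-1})-2\varepsilon_k\}.\tag{10}$$

Fix $\delta>0$. By continuity, $p=P\{f(X_1)>M-\delta\}$ is positive. Let $m<n\le N\le\infty$, with $m$ so large that $2\varepsilon_k\le\delta$ for $k>m$. Suppose that all stages from $m+1$ to $N$ are accurate, and that $f$ exceeds $M-\delta$ at one of $W_m,\ldots,W_{n-1}$. By (10), $f(Z_j)$ exceeds $M-2\delta$ once that candidate has been tried, and does not decrease through stage $N$. As the candidates are independent,

$$P\Big\{\inf_{n\le j\le N}f(Z_j)<M-2\delta\Big\}\le(1-p)^{n-m}+\sum_{k=m+1}^N\theta_k.\tag{11}$$

Take $m=n-r$ with $r$ fixed, let $n\to\infty$, and apply Lemma 1. If $u_n\to\infty$, choose $N=n$: the sum has $r$ terms, each tending to $0$. If (5) holds, choose $N=\infty$: the sum is the tail of a convergent series. In either case the upper limit of the left side is at most $(1-p)^r$ for every $r$, and so is $0$. This is convergence in probability in the first case and almost sure convergence in the second. Q.E.D.

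*Proof of the Remarks.* For the first, let $\Delta_k$ be the largest error at the $L+1$ competing points. Conditioning on the first $L$ observations of the block gives Lemma 1 with $2(L+1)e^L$ in place of $4e$. At an accurate stage, an accepted candidate is higher than $Z_{k-1}$ and at most $\varepsilon_k$ lower than the first candidate. If none is accepted, the gain of the first is at most $2\varepsilon_k$. So (10) holds with the first candidate as $W_{k-1}$, and (11) follows.

For the second, rule (2) gives $f(Z_k)\ge\max\{f(Z_{k-1}),f(W_{k-1})\}-\varepsilon_k-2\Delta_k$ at every stage. Hence

$$f(Z_n)\ge\max_{n-r\le k<n}f(W_k)-\sum_{k=n-r+1}^n(\varepsilon_k+2\Delta_k).$$

Condition as in Lemma 1, and let $\omega\le M$ be the modulus of continuity of $f$. Then $f_k(x)$ has variance at most $M_KM/(th^d)$ and absolute bias at most $M_K/(th^d)+M/t+\int K(y)\omega(h\|y\|)\,dy$. Both bounds tend to $0$, so $\Delta_k\to0$ in probability. Thus $\limsup_n P\{f(Z_n)<M-2\delta\}\le(1-p)^r$ for every $r$. Q.E.D.

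*Proof of Theorem 2.* Lemma 1 and (10) hold with the same proofs. The events $\{I_k=1,\ f(X_{s_k+1})>M-\delta\}$ are independent and have probabilities $p\alpha_k$. So (11) holds with $\exp(-p\sum_{k=m}^{n-1}\alpha_k)$ as its first term.

Fix $r\ge1$, and for large $n$ let $m$ be the largest integer with $\sum_{k=m}^{n-1}\alpha_k\ge r$. Then $m\to\infty$ with $n$, the first term is at most $e^{-pr}$, and $\sum_{k=m+1}^n\alpha_k\le r+1$. Under (7) we have $\theta_k=o(\alpha_k)$, so the sum in (11) tends to $0$ for $N=n$. Under (5) it tends to $0$ for $N=\infty$. Now let $r\to\infty$. Q.E.D.

*Proof of Property 1.* Let $f(x)=\max(1-|x|,0)$, let $K$ be uniform on $[-\frac1{32},\frac1{32}]$, and put

$$\varepsilon_n=n^{-1/4},\quad h_n=16n^{-1/2},\quad \ell_n=\lceil\tfrac18\log(n+1)\rceil,\quad t_n=n\ell_n,\quad\alpha_n=\frac1{n+1}.$$

Obtain $T_{n-1}$ by moving $Z_{n-1}$ a distance $\varepsilon_n$ away from the origin (to the right if $Z_{n-1}=0$). Since $u_n=16\ell_n\ge2\log(n+1)$, all the stated conditions hold.

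The event $I_N=\cdots=I_{2N-1}=0$ has probability $\frac12$. Let $Q$ denote probability conditional on it, and take $N$ large and $N<n\le2N$. Under $Q$, block $n$ is a sample from $f$ independent of $Z_{n-1}$. Condition on $Z_{n-1}=z$ with $|z|\le\frac12$, and write $w=T_{n-1}$. The intervals of length $n^{-1/2}$ centred at $w$ and $z$ are disjoint. Uniformly in $z$, their probabilities satisfy $|p_w-p_z|\le n^{-3/4}$ and $p_w+p_z\ge(1-o(1))n^{-1/2}$.

Cut the block into $\ell_n$ groups of size $n$. For each group, let $S$ be the count in the interval around $w$ minus the count in the interval around $z$. Then $f_n(w)-f_n(z)$ is the average of $S/\sqrt n$ over the groups, so $w$ is accepted if every group has $S>n^{1/4}$. Each $S$ is a sum of independent variables bounded by $1$ in absolute value, with $ES\ge-n^{1/4}$ and $\operatorname{Var}S\ge(1-o(1))\sqrt n$. The central limit theorem, applied along any sequence of values of $z$, shows that $S>n^{1/4}$ has probability at least $1-\Phi(2)-o(1)>e^{-4}$, uniformly in $z$. Here $\Phi$ is the standard normal distribution function. Hence $w$ is accepted with probability at least $e^{-4\ell_n}\ge e^{-4}(n+1)^{-1/2}$.

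Under $Q$, the sequence $\min(|Z_n|,1)$ is nondecreasing for $N\le n\le2N$, and each such acceptance raises it by $n^{-1/4}$. Its expected increments sum to at most $1$, so

$$1\ge\sum_{n=N+1}^{2N}e^{-4}(n+1)^{-3/4}\,Q\{|Z_{n-1}|\le\tfrac12\}\ge e^{-4}N(2N+1)^{-3/4}\,Q\{|Z_{2N}|\le\tfrac12\}.$$

The last probability therefore tends to $0$. Thus $\liminf_N P\{f(Z_{2N})<\frac12\}\ge\frac12$, whereas $M=1$. Q.E.D.

## RÉSUMÉ

Pour une densité lipschitzienne, et sous les hypothèses de Devroye (1979), une seule inégalité portant sur les dernières étapes donne la convergence faible et forte vers le maximum de la densité évaluée en son estimateur récursif du mode. Pour des points candidats généraux, nous retrouvons son résultat presque sûr et corrigeons, contre-exemple à l'appui, sa condition de convergence en probabilité.
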